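# Approximation of Arbitrary Symmetric Frequency-Current Curves by High-Pass Neurons with a Fixed Saturating Sigmoid

Claude

*Autonomous unpublished manuscript*

**Abstract.** A High-Pass (HP) neuron is a feedback loop made of one sigmoid and one linear high-pass filter. When the filter has order one, its frequency-current (FI) curve is given by a known formula. This paper addresses the inverse question of which FI curves the model can produce, for constant inputs and instantaneous jumps. At order one the model is rigid: the positive limits of its FI curves are exactly the operator concave functions. Our main result is that higher orders remove this rigidity, even with the sigmoid fixed. Take any bounded nondecreasing sigmoid and any continuous nonnegative target curve that is symmetric about the center of the high-gain zone. We construct a stable rational filter for which the firing rate approximates the target, on any given compact part of that zone and from every initial condition. On one half of the zone the target is therefore arbitrary, and for odd sigmoids the symmetry is necessary. The same construction approximates input-dependent cycles of interspike intervals, such as bursts, on one half of the zone away from its center. The intervals are prescribed up to any tolerance, but exact periodicity is not claimed and no bound on the filter order is given.

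## I. Introduction

Since Hodgkin's classification of axons [1], neurons have been compared through their frequency-current (FI) curve, which maps a constant input to a long-run firing rate. For an engineered neuron, this curve is also a specification. A designer needs to know which specifications a model can meet, and which of its blocks must be tuned to meet them.

The High-Pass (HP) neuron [2] has only two blocks, a sigmoid and a linear filter. Fernandez Lorden, Adriaens, Franci, and Bainier [3] computed its FI curve for a first-order filter. They found that the curve is unimodal, that its shape comes from the sigmoid, and that the filter only sets its scale. They left open the study of higher-order filters and the development of a control theory based on tunable HP neurons. Adriaens et al. [4] fitted the rising half of the first-order curve to a conductance-based model through an affine change of input. Fyon et al. [5], followed by [6], studied how the filter selects the class of bursting. To our knowledge, the set of achievable FI curves has not been determined at any order.

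We first show that tuning the sigmoid of a first-order neuron yields, in the limit, exactly the operator concave curves (Theorem 4). Our main contribution is that tuning the filter achieves far more. With any fixed bounded nondecreasing sigmoid, every continuous FI curve that is symmetric about the center of the high-gain zone can be approximated on compact subsets of that zone (Theorem 5 and Corollary 6). The approximation holds for every solution, so the design has no spurious attractor with another rate. For odd sigmoids such as $\tanh(2v)$, this characterizes the attainable continuous curves completely. All results concern the ideal model with instantaneous jumps.

The first-order result follows by combining the formula of [3] with a theorem of Brown [7]. The higher-order construction draws on several earlier ideas. Slow feedback is known to reshape FI curves [8], and summing a kernel over past events is the basis of the spike response model [9]. A single nonlinear node with memory can generate long sequences [10] and can stand in for a network [11]. Coincidences between delayed spikes can carry a computation [12], and recovery from an arbitrary state is Dijkstra's self-stabilization [13]. In relay feedback theory, global convergence can be certified for a given filter [14]. Here, one filter must be built for a whole interval of inputs, and the neuron has no spare spikes to compute with, since every spike counts toward the prescribed rate.

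Section II fixes the notation, and Section III defines the model at arbitrary order. Section IV treats first-order neurons. Section V states the main theorem and describes the filter. Section VI concludes, and the Appendix gives the proofs.

## II. Preliminaries

We write $\operatorname{sat}(x)=\max(-1,\min(1,x))$, and $\mathbb Z_r$ for the integers modulo $r$. The class of sigmoids is that of [3].

**Definition 1 (Sigmoid).** A continuous function $\sigma:\mathbb R\to\mathbb R$ is a *sigmoid* with *high-gain zone* $(a,b)$ if $\psi(v):=\sigma(v)-v$ is strictly increasing on $[a,b]$, is strictly decreasing on $(-\infty,a]$ and $[b,\infty)$, and tends to $\mp\infty$ at $\pm\infty$. We call it *saturating* if it is also bounded and nondecreasing.

The inverses of $\psi$ on $(-\infty,a]$ and $[b,\infty)$ are denoted $V^-$ and $V^+$. We set $v^-=V^-(\psi(b))$ and $v^+=V^+(\psi(a))$. The center of the zone, its half-width, and the normalized input are
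$$u_0=\frac{a+b}{2},\qquad \alpha=\frac{b-a}{2},\qquad w=\frac{u-u_0}{\alpha}.$$
A function of $u$ is *symmetric* if it is even in $w$.

A continuous function $f$ on $(a,b)$ is *operator concave* if
$$f(\lambda X+(1-\lambda)Y)\succeq \lambda f(X)+(1-\lambda)f(Y)$$
for all $\lambda\in[0,1]$ and all Hermitian matrices $X,Y$ of equal size with spectra in $(a,b)$.

**Theorem 2 (Brown [7, Theorem 3.2 and Remark 3.3(i)]).** *A continuous function $f:(a,b)\to(0,\infty)$ is operator concave if and only if*
$$\frac1{f(u)}=c_0+\int_{\mathbb R\setminus(a,b)}\frac{d\mu(v)}{|v-u|}\tag{1}$$
*for some $c_0\ge0$ and some positive measure $\mu$ with $\int(1+|v|)^{-1}d\mu<\infty$.*

## III. The high-pass motif

**Definition 3 (High-pass filter).** A *high-pass filter* is a real rational function $H(s)$ with all its poles in the open left half-plane, $H(0)=0$, and $H(\infty)=1$.

The HP neuron is the loop $y=\sigma(v)$, $v=u+H(s)y$, where the input $u$ is constant. With a minimal realization $(\mathsf A,\mathsf B,\mathsf C)$ of $1-H$, it reads
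$$\dot X=\mathsf AX+\mathsf B\,\sigma(v),\qquad z:=\mathsf CX-u=\psi(v).\tag{2}$$

As in [3], the state follows an outer branch of $\psi$ and jumps at the end of that branch. A *solution* thus carries a *mode* $\nu(t)\in\{-1,1\}$:

- In mode $1$, we have $z<\psi(b)$ and $v=V^+(z)$. The mode jumps down when $z$ reaches $\psi(b)$.
- In mode $-1$, we have $z>\psi(a)$ and $v=V^-(z)$. The mode jumps up when $z$ reaches $\psi(a)$.

A *phase* is a maximal time interval of constant mode. We write $\mathcal N(t)$ for the number of upward jumps, or spikes, in $[0,t]$.

If $\sigma$ is bounded, then $X$ and $\dot X$ are bounded. Jumps therefore do not accumulate, and Peano's theorem gives solutions on $[0,\infty)$. Uniqueness is not needed, since our statements apply to every solution.

## IV. FI curves of first-order neurons

For $H(s)=\tau s/(1+\tau s)$ and $u\in(a,b)$, [3, Theorem 4] gives the FI curve $f$ through
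$$\frac1{f(u)}=\tau\int_{\psi(a)}^{\psi(b)}\left(\frac1{u-V^-(z)}+\frac1{V^+(z)-u}\right)dz.\tag{3}$$
This expression has the form (1), which solves the inverse problem at order one.

**Theorem 4 (First-order rigidity).**

1. *A function $f:(a,b)\to(0,\infty)$ is a locally uniform limit of FI curves of first-order HP neurons with high-gain zone $(a,b)$ if and only if it is operator concave. The approximating sigmoids can be chosen saturating.*
2. *Suppose that the FI curves of two first-order HP neurons agree on a nonempty open interval inside both high-gain zones. Then the neurons have the same $a,b,v^-,v^+$, and the same function $\tau(\psi-\psi(a))$ on $[v^-,a]\cup[b,v^+]$.*

For instance, $u-a$ and $\sqrt{u-a}$ can be approximated at order one. Operator concave functions are concave and real analytic, so $(u-a)^2$ and $\min(u-a,b-u)$ cannot. By the second statement, changing the shape of the curve requires changing the nonlinear block in a prescribed way.

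## V. FI curves of higher-order neurons

### A. Prescribing the interspike intervals

We now fix the sigmoid and vary only the filter. The target is a cycle of $r$ interspike intervals, each a function of the input. The case $r=1$ is tonic spiking.

**Theorem 5 (Universality).** *Let $\sigma$ be a saturating sigmoid. Let $T_i:[a,b]\to(0,\infty)$, $i\in\mathbb Z_r$, be continuous symmetric functions that share the same value at $u_0$. For every $\epsilon>0$ there is a high-pass filter such that the following holds for every constant input $u$ and every solution of (2).*

1. *If $u\in[a+\epsilon,b-\epsilon]$, there are infinitely many jumps. Let $t_1<t_2<\cdots$ be the upward jumps if $u\le u_0$, and the downward jumps if $u>u_0$. Then, for some $k\in\mathbb Z_r$ and all large $n$,*
$$|t_{n+1}-t_n-T_{n+k}(u)|\le\epsilon .$$
*If $r=1$, either direction of jump may be used.*
2. *If $u\notin(a-\epsilon,b+\epsilon)$, there are finitely many jumps.*

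Call a function $f:(a,b)\to[0,\infty)$ *attainable with $\sigma$* if, for every compact $U\subset(a,b)$ and every $\epsilon>0$, some high-pass filter gives
$$\limsup_{t\to\infty}\left|\frac{\mathcal N(t)}t-f(u)\right|\le\epsilon$$
for all $u\in U$ and all solutions.

**Corollary 6 (Attainable FI curves).** *Let $\sigma$ be a saturating sigmoid and let $f:(a,b)\to[0,\infty)$ be continuous. If $f$ is symmetric, it is attainable with $\sigma$. If $\sigma$ is odd, the converse also holds.*

On $(a,u_0]$, the half of the zone used for fitting in [4], the target can thus be any continuous nonnegative function.

**Example 7 (A fixed hyperbolic tangent).** Let $\sigma(v)=\tanh(2v)$. One filter approximates the expansive curve $(1-|w|)^2$. Another approximates $2+\cos(10\pi w)$, which has nine interior peaks. Both are out of reach at order one, whatever the sigmoid. A third filter approximates $T_1=\dots=T_{r-1}=1$ and $T_r=1+100|w|$. It produces bursts of $r$ spikes, separated by a pause that encodes the input.

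### B. Structure of the filter

The filter has the form
$$H(s)=(1-\kappa)\frac{\tau_f s}{1+\tau_f s}+\kappa\frac{\tau_s s}{1+\tau_s s}+\eta\left(G(s)-\frac{G(0)}{1+\tau_s s}\right),\tag{4}$$
where $\kappa\in(0,1)$, $\tau_f\ll1\ll\tau_s$, $G$ is stable and strictly proper, and $\eta$ is small. It is a small perturbation of a mixture of two first-order high-pass filters.

The weight $\kappa$ is tuned so that, after each jump, the fast term brings $v$ close to the end of its new branch. The output then stays near $\sigma(a)$ or $\sigma(b)$, so any saturating sigmoid acts as a relay. The small term decides when this relay switches. The slow term supplies a bias $I$, which drifts until the mean of $\nu$ matches $w$.

To describe the relay, rescale time so that $T_i\le1$, and view the $T_i$ as even functions of $w\in[-1,1]$. A *kernel* is a Lipschitz function $R$ on $[0,\infty)$ that vanishes on $[7,\infty)$ and has $R(0)>0$. At time $t\ge7$, let $d_0$ be the age of the current phase and let $d_1,d_2,\dots$ be the durations of the preceding phases. Define
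$$\xi(t)=4+\sum_{k\ge0}(-1)^kR(d_0+\dots+d_k)=4+\frac{R(0)}2+\frac{\nu(t)}2\int_0^7R'(l)\,\nu(t-l)\,dl.\tag{5}$$
The sum has one term for each past jump, and its argument is called the *lag* of that jump. The second equality is an integration by parts. Values at the end of a phase are understood as left limits.

**Definition 8 (Relay run).** Fix a kernel $R$ and $\rho,\delta\in(0,1/8]$. Let $J=[t_0,t_0+1/\rho]$ with $t_0\ge7$, let $I\in\mathbb R$, and set $\theta=-\nu I$. The mode $\nu$ is a *relay run with bias $I$* on $J$ if:

- **(R1)** every phase that ends in $J$ does so with $\xi\le\theta+\rho$;
- **(R2)** no phase contains a subinterval of $J$ of length $\delta$ on which $\xi\le\theta-\rho$.

The run is *active* if every subinterval of $J$ of length $4$ contains a jump.

The next proposition programs the relay. Each phase records a measurement of the bias in a very small shift of its own duration, and the following phase reads that measurement.

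**Proposition 9 (Programming the relay).** *For every small $\rho$ with $1/\rho$ an integer, there are a kernel $R$ and a number $\delta$ such that all relay runs have the following properties. The terms $o(1)$ tend to zero with $\rho$, uniformly over runs and biases.*

1. *If $|I|\le10$, a phase that starts at $t_0+7$ lasts less than $4$.*
2. *If $|I|\ge5$ or the run is active, the mean of $\nu$ over $J$ is $\operatorname{sat}(I)+o(1)$.*
3. *If the run is active and $|I|\le1-2\rho$, each phase contained in the second half of $J$ lasts*
$$\frac{1+\nu I}{2}\,T_i(I)+o(1),$$
*where the index $i\in\mathbb Z_r$ is a fixed function of the exact duration. If also $|I|>2\rho$, the index increases by one on entering a phase with $\nu I<0$, and is unchanged on entering the other phases.*

The second proposition realizes an arbitrary kernel with an HP neuron.

**Proposition 10 (Emulating the relay).** *Let $\sigma$ be a saturating sigmoid, and fix $R,\rho,\delta$. There are a high-pass filter of the form (4) and constants $\gamma>0$, $\bar I\ge10$ with the following property. For every constant input and every solution, there is a Lipschitz function $I(t)$ such that, for all large $t_0$:*

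1. *On $[t_0,\infty)$, we have $|\dot I|\le\rho^2/2$, and no phase ends while $\nu I\ge\bar I$.*
2. *If $|I(t_0)|\le\bar I+2$, then $\nu$ is a relay run with bias $I(t_0)$ on $J$. Moreover, the means of $\dot I/\gamma$ and $w-\nu$ over $J$ differ by at most $\rho$.*
3. *If $|I(t_0)|\ge\bar I+2$ and $|w|\le1$, then $\frac{d}{dt}|I|\le\gamma(|w|-1+\rho)$ on $J$.*

Together, the two propositions give the averaged dynamics $\dot I\approx\gamma(w-\operatorname{sat}(I))$. The bias settles near $w$, and the relay then produces the intervals assigned to $w$.

## VI. Conclusions and perspectives

At order one, the sigmoid fixes the shape of the FI curve, and only operator concave shapes can be approached. At higher orders, one saturating sigmoid approximates every continuous symmetric curve on compact subsets of its high-gain zone, from all initial conditions. In this sense, the tuning of an HP neuron can be left entirely to its linear block.

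The construction is an existence proof. It uses widely separated scales and finely tuned coefficients, and it controls interspike intervals only up to a tolerance. We have not treated a small nonzero lag in the dynamics of $v$, where canard solutions may appear. Two further questions seem natural. The first is the smallest filter order that achieves a given accuracy. The second is whether an asymmetric sigmoid allows the symmetry of the target to be dropped.

## Appendix

### A. Proof of Theorem 4

Let $\mu_\pm$ be $\tau$ times the image under $V^\pm$ of Lebesgue measure on $[\psi(a),\psi(b)]$. Their supports are $[v^-,a]$ and $[b,v^+]$. On these intervals, respectively,
$$\mu_-([v,a])=\tau(\psi(v)-\psi(a)),\qquad \mu_+([v,v^+])=\tau(\psi(v)-\psi(a)).\tag{6}$$
Formula (3) is (1) with $c_0=0$ and $\mu=\mu_-+\mu_+$.

1\) By Theorem 2, every first-order FI curve is operator concave, and the defining inequality passes to limits.

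Conversely, start from (1). Each of the following successive changes can be made with an arbitrarily small error on a given compact subset of $(a,b)$.

- Restrict $\mu$ to a large bounded set, and replace $c_0$ by a mass $c_0\lambda$ at a large point $\lambda>b$.
- Equalize the masses on the two sides of $(a,b)$ by placing the missing mass far away on the lighter side.
- Convolve each side with the uniform law on a short interval directed away from $(a,b)$.
- Add equal small masses, spread uniformly over intervals $[v^-,a]$ and $[b,v^+]$ that contain the two supports.

We obtain measures $\mu_\pm$ of equal mass, with bounded positive densities on these intervals. Take $\tau$ larger than both densities. Define $\psi$ by $\psi(a)=0$ and (6), interpolate linearly on $[a,b]$, and extend with slope $-1$ outside $[v^-,v^+]$. Then $\sigma(v)=\psi(v)+v$ is a saturating sigmoid whose measures are $\mu_\pm$.

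2\) The period equals $\int(v-u)^{-1}d(\mu_+-\mu_-)(v)$. This function is holomorphic on the connected complement of the support in $\mathbb C$. By the identity theorem and Stieltjes inversion, its values on an interval determine $\mu_+-\mu_-$. They therefore determine $\mu_\pm$ and their supports, and (6) concludes. ∎

### B. Proof of Proposition 9

Let $T_{\min}>0$ be the minimum of the $T_i$. Constants in $O(\cdot)$ depend only on $T_{\min}$.

**Letters.** Let $\mathcal G=\rho\mathbb Z\cap(-1,1)$. A *regular letter* is a tuple
$$q=(c,i,p,j)\in\{0,1,2\}\times\mathbb Z_r\times\mathcal G\times\mathcal G.$$
We call $c$ its *color*. The entries $p$ and $j$ will hold the previous and the current measurement of $\theta$. A *family* is the set of letters with given $(c,i,p)$.

For regular letters, write $q'\to q$ if $c\equiv c'+1\pmod 3$, $p=j'$, and
$$i=i'+1\ \text{ if } p<0,\qquad i=i'\ \text{ otherwise}.$$
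Because of the colors, $q'\to q$ and $q\to q'$ cannot both hold. We add two *special* letters, $\circ$ and $*$.

Choose lengths $\ell_q$, linearly independent over $\mathbb Q$, such that
$$\ell_\circ\in[\rho^2,2\rho^2],\qquad \ell_*\in[2,3],\qquad \Big|\ell_q-\frac{1+p}2T_i(p)\Big|\le\rho^3\ \text{ for regular }q,$$
and such that $\ell_q$ strictly decreases with $j$ within each family. For small $\rho$, the shortest letter is $\circ$ and the longest is $*$.

**Values.** For a nonempty finite multiset $Q$ of letters, let $|Q|$ be its size and $\ell_Q$ the sum of its lengths. Define $R_Q$ as follows, where $c$ and $j$ are entries of $q$.

| $Q$ | $R_Q$ |
|---|---|
| $\{q\}$, with $q$ regular | $36+j+10(2-c)$ |
| $\{\circ\}$ | $38$ |
| $\{*\}$ | $-M$ |
| $\{q',q\}$, with $q'\to q$ | $40+10(2-c)$ |
| two regular letters with no arrow between them | $30$ |
| two letters, at least one of them special | $40$ |
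| three regular letters with colors $0,2,2$ | $30$ |
| any other multiset | $0$ |

Here
$$h=\ell_\circ/3,\qquad n_0=\lceil7/h\rceil+1,\qquad M=600\,n_0.$$
All values except $R_{\{*\}}$ lie in $[0,60]$.

**Windows.** Finitely many $Q$ satisfy $\ell_Q\le7$, and their lengths are distinct. For each of them, define the *window*
$$W_Q=\{l:|l-\ell_Q|<(|Q|^2+1)\delta\}.$$
Its *core* is the part where $|l-\ell_Q|\le|Q|^2\delta$. We abbreviate $W_{\{q\}}$ to $W_q$. Take $\delta\le\rho^3$ so small that the windows have disjoint closures and $W_Q\subset(0.99\,\ell_Q,1.01\,\ell_Q)$. In particular, $4\delta<h$.

**Kernel.** Set $K=10\,n_0$ and
$$E(l)=MK^{1+2(3-l)/h}\ \text{ for } l\le\ell_*,\qquad E(l)=M\ \text{ for } l>\ell_*.$$
Let $R_1$ equal $R_Q$ on the core of $W_Q$. Outside the windows, let it equal $E$ before $\ell_*$ and zero after $\ell_*$. Interpolate linearly on the two remaining pieces of each window. Finally, put
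$$R(l)=R_1(l)+M_0\max\Big(0,1-\frac{l}{2h}\Big),\qquad M_0=4\|R_1'\|_{L^1}+4.$$
The added ramp vanishes before the first window. We have $R\ge-M$ everywhere and $R=0$ beyond $6.1$. On a window that precedes $W_*$, we have $R\ge R_Q$.

If $n\ge1$ and $d_k\in W_{Q_k}$ for $0\le k\le n$, then
$$R(d_0+\dots+d_n)=R_Q,\qquad Q=Q_0+\dots+Q_n,\tag{7}$$
where $+$ is the union of multisets. Indeed, $\sum_k(|Q_k|^2+1)\le|Q|^2$, so the sum lies in the core of $W_Q$ when $\ell_Q\le7$. When $\ell_Q>7$, the sum exceeds $6.9$ and both sides vanish.

Now consider a relay run. Call a phase *short* if $\theta>0$ and *long* if $\theta<0$. Long phases have $\nu=\operatorname{sign}I$.

**Step 1: no phase starting in $J$ ends in $J$ before age $h$.** At a jump, (5) gives $\xi(t^+)=8+R(0)-\xi(t^-)$, and $\theta$ changes sign. By (R1), the new phase starts with $\xi-\theta\ge M_0-\rho$.

By the integral form of (5), the contribution of $R_1$ to $\xi$ is at most $\|R_1'\|_{L^1}$ in absolute value. Within a phase, the contribution of the ramp decreases at a rate of at most $M_0/(2h)$. Up to age $h$, therefore,
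$$\xi-\theta\ge M_0/2-2\|R_1'\|_{L^1}-\rho=2-\rho>\rho,$$
and (R1) prevents the phase from ending.

From time $t_0+7$ on, the sum in (5) thus has at most $n_0$ nonzero terms. This gives two bounds.

- **(B1)** The terms whose lags lie beyond $W_*$ have total absolute value at most $60n_0=M/10$.
- **(B2)** For $d\ge h$, the terms whose lags are at least $d+h$ have total absolute value at most $E(d)/10$.

For $d>\ell_*$, (B2) follows from (B1). For $d\le\ell_*$, each term concerned is at most $E(d)/K$ in absolute value. This is because $M\le E(d)/K$, the exponential loses a factor $K$ over a distance $h/2$, and the interpolated pieces have length $\delta<h/2$.

**Step 2: ending outside a window requires a large bias.** Suppose that a phase starts at or after $t_0+7$ and ends at an age $d<\ell_*$ that lies in no window. Its first term is at least $E(d)$, and (B2) bounds the others. By (R1),
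$$|I|\ge0.9\,E(d)\ge9M.\tag{8}$$

**Step 3: the case $|I|\ge2M$.** Consider a long phase that starts after $t_0+14$, at an age $d_0\ge h$. If $d_0$ lies in no window, (B1) and (B2) give $\xi\ge-M/10$.

Otherwise, consider the terms with lag at most $7$, and let $k\ge1$ be the first index among them for which $d_k$ lies in no window. By (7), the terms before $k$ sum to at least $-M-M/10$. The remaining terms have lags at least $d_k+h$. They total at most $E(d_k)/10\le|I|/9$ in absolute value, by (8) if $d_k<\ell_*$ and because $E(d_k)=M$ otherwise. If there is no such $k$, there are no remaining terms.

In all cases,
$$\xi\ge-1.1M-|I|/9>-|I|+\rho,$$
so this phase does not end in $J$.

After $t_0+7$, a short phase whose age is beyond $W_*$ has $\xi\le4+M/10<\theta-\rho$, so (R2) ends it. Hence $\nu=\operatorname{sign}I$ on $J$, except on a set of length $O(1)$. This proves statement 2 when $|I|\ge2M$.

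**Step 4: for $|I|\le2M$, phases end in windows.** By (8), a phase that starts at or after $t_0+7$ cannot end outside the windows before age $\ell_*$. By (B1), it has $\xi\le4-0.9M$ on the core of $W_*$, and $\xi\ge-M/10$ beyond $W_*$.

If $\theta\ge-M/2$, then (R2) ends the phase in $W_*$ at the latest. This proves statement 1. If $\theta<-M/2$, the phase either ends by then or does not end in $J$.

Assume from now on that the run is active or that $|I|\ge5$. Suppose that the phase in progress at $t_0+7$ is still running at $t_0+15$. Then the run is not active, so $|I|\ge5$. Since this phase has $\xi=4$ after $t_0+14$, it is long by (R2) and does not end in $J$ by (R1).

Thus, up to a set of length $O(1)$, the interval $J$ consists of phases that end in windows and last less than $4$. They may be followed by one final long phase, but only if $|I|\ge5$, and this phase is consistent with statement 2. Below, each time we use a property of preceding phases, we discard a further initial time $O(1)$. In particular, (7) applies to the history of every phase considered.

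**Step 5: phases emit letters.** Say that a phase *emits* $q$ if its duration lies in $W_q$. Suppose that the age lies in a window $W_Q$ that precedes $W_*$, with $|Q|\ge2$. The table and (7) give $\xi\ge4$. Indeed, the only possible negative term is $-30$, and it occurs only when $|Q|=2$, in which case the first term is at least $30$. Hence every phase with $\theta\le3$ that ends emits a letter.

If the preceding phase emitted a letter, then on $W_\circ$
$$\xi\ge4+38-40=2,\quad\text{with equality on the core.}\tag{9}$$

Suppose that $|I|\ge3$. Long phases emit letters, so short phases emit $\circ$ by (9) and (R2). Then long phases do not emit $\circ$, by (9) and (R1). Short phases last at most $3\rho^2$, and long phases at least $\rho T_{\min}/4$. The mean of $\nu$ is therefore $\operatorname{sign}I+O(\rho)$.

It remains to treat $|I|\le3$, where every phase emits a letter.

**Step 6: letters follow the arrows.** Let $q'$ be the last letter emitted and $q''$ the one before it. On the window of a regular letter $q$, we have $\xi\ge j+\pi$, with equality on the core, where
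$$\pi=R_{\{q'',q',q\}}+\begin{cases}0&\text{if } q'\to q,\\ 10(c'-c)&\text{if } q\to q',\\ 10(2-c)&\text{if } q' \text{ is special},\\ 10(3-c)&\text{otherwise.}\end{cases}$$
A letter with $\pi\ge10$ cannot be emitted, since $\theta\le3$. Two facts follow, whatever $q''$ is:

- Letters of color $0$ or $1$ are emitted only along an arrow $q'\to q$.
- Color $2$ is never emitted twice in a row.

We apply these facts to the preceding phases. The only reversed arrow with $10(c'-c)<10$ has $(c',c)=(0,2)$. By the first fact, $q''$ then has color $2$, so $\pi=30-20=10$. Along a forward arrow, $R_{\{q'',q',q\}}\ne0$ would require the colors $(c'',c',c)=(2,2,0)$, which the second fact excludes.

So either $\pi=0$ or $\pi\ge10$. Call $q$ *enabled* if $\pi=0$. After a regular letter, the enabled letters are its successors, which form one family. After a special letter, they are all the families of color $2$.

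Suppose that a regular letter $q$ is emitted. By (R1), $j\le\theta+\rho$. If $j<1-\rho$, the letter of the same family with entry $j+\rho$ has an earlier window, which the phase survived. Then (R2) gives $j+\rho>\theta-\rho$. In every case,
$$|j-\operatorname{sat}(\theta)|\le2\rho.\tag{10}$$
Moreover, if $\theta\ge-1+2\rho$, then by (R2) the phase cannot survive the last window of any enabled family, since that window has $j=-1+\rho$.

**Step 7: durations.** Suppose that $|I|\le1-2\rho$. The letter $\circ$ is excluded by (9), and $*$ by the last observation of Step 6. All letters are thus regular and follow the arrows. Applying (10) to the preceding phase gives
$$|p-\nu I|\le2\rho.$$
Since the $T_i$ are even and uniformly continuous, the duration is $\frac{1+\nu I}2T_i(I)+o(1)$. The exact duration determines the letter, and hence $i$. If $|I|>2\rho$, then $p<0$ exactly when $\nu I<0$. This proves statement 3.

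If $|I|>2\rho$, a short phase and the next long phase share the same index. If $|I|\le2\rho$, all the $T_i(I)$ agree up to $o(1)$. In both cases the phases can be grouped in pairs over which $\nu$ has mean $I+o(1)$. This proves statement 2 in this range.

Finally, suppose that $1-2\rho\le|I|\le3$. A long phase emits either $*$ or a regular letter with $j\le-1+3\rho$. The next short phase then has an enabled family with $p\le-1+3\rho$, so it lasts $O(\rho)$. There are two possibilities for this short phase.

- It emits $\circ$. It then lasts at most $3\rho^2$, and the next long phase lasts at least $\rho T_{\min}/4$.
- It emits a regular letter. Then $j\ge1-4\rho$ by (10). The next long phase emits $*$ or a letter with $p\ge1-4\rho$, so it lasts at least $T_{\min}/2$.

In both cases the mean of $\nu$ over the pair is $\operatorname{sign}I+O(\rho)=\operatorname{sat}(I)+O(\rho)$. ∎

### C. Proof of Proposition 10

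**Choice of the filter.** Set
$$y_0=\frac{\sigma(a)+\sigma(b)}2,\qquad \Delta=\frac{\sigma(b)-\sigma(a)}2,\qquad m=4+\frac{R(0)}2.$$
Since $\psi(b)>\psi(a)$, we have $0<\alpha<\Delta$. The branch of mode $\nu$ ends at $v_\nu=u_0+\nu\alpha$, where the output is $y_\nu=y_0+\nu\Delta$.

Finite real combinations of decaying exponentials are dense in $L^1(0,\infty)$. Choose such a combination $g$ with
$$\Big\|g-\frac{R'}{2\Delta}\Big\|_{L^1}\sup|\sigma-y_0|\le\frac\rho8,\tag{11}$$
and let $G$ be its Laplace transform. In (4), take
$$\kappa=\frac{\alpha+\eta m}{\Delta},\qquad \tau_f=\eta,\qquad \tau_s=\frac{\alpha}{\gamma\eta}.$$
We will fix $\gamma\le1$ first and $\eta$ last. Put $\kappa'=\kappa+\eta G(0)$. As $\eta\to0$, both $\kappa$ and $\kappa'$ tend to $\alpha/\Delta\in(0,1)$.

The function (4) is a high-pass filter. Every output of a minimal realization of $1-H$ is also an output of its parallel realization, so
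$$z+u=(1-\kappa)x_1+\kappa'x_2-\eta x_3,\qquad \tau_f\dot x_1=y-x_1,\qquad \tau_s\dot x_2=y-x_2,$$
where $x_3$ is an output of $G$ driven by $y$.

Below, $C$ denotes constants that depend only on $\sigma$, $R$, and $g$. All statements concern large times, and how large may depend on the filter and the solution. At such times, $x_1$, $x_2$, $x_3$, and $\dot x_3$ are bounded by $C$.

**The bias.** Define
$$I=\frac{u-u_0-\kappa'(x_2-y_0)}{\eta},\qquad \phi=I+x_3-G(0)y_0 .$$
Then
$$\dot I=-\frac{\gamma\kappa'}{\alpha}(y-x_2)=\gamma\Big(w-\frac{\kappa'}{\alpha}(y-y_0)-\frac{\eta}{\alpha}I\Big).\tag{12}$$
The first expression gives $|\dot I|\le C\gamma$. Fix $\gamma$ so that $|\dot I|\le\rho^2/2$. Then $I$ varies by at most $\rho/2$ over any interval of length $1/\rho$, and $|\dot\phi|\le C$.

**The distance to the next jump.** Let $e=\nu(\psi(v_\nu)-z)$. This quantity is positive during a phase and vanishes at its end. The definitions give
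$$z=(1-\kappa)x_1-u_0+\kappa y_0-\eta\phi.$$
Differentiating and using $y=v+z$, we obtain
$$\eta\dot z=(v-\kappa y)-(u_0-\kappa y_0)-\eta(\phi+\eta\dot\phi).$$
Now $v-\kappa y=(1-\kappa)v-\kappa z$ and $v_\nu-\kappa y_\nu=u_0-\kappa y_0-\nu\eta m$. Therefore, within a phase,
$$\eta\dot e=-\kappa e-(1-\kappa)|v-v_\nu|+\eta F,\qquad F:=m+\nu(\phi+\eta\dot\phi).\tag{13}$$

At the end of a phase, $e=0$, $v=v_\nu$, and $\dot e\le0$. Hence
$$F\le0\quad\text{at the end of every phase.}\tag{14}$$
We have $|F-\nu I|\le C_1$ for a constant $C_1$ independent of $\eta$. Set $\bar I=C_1+10$. Then (14) proves statement 1.

Also by (14), $\nu\phi\le-m+C\eta$ at the end of every phase. For small $\eta$, the function $\phi$ thus changes by at least $m$ between consecutive jumps. Jumps are therefore at least $1/C$ apart, uniformly in $\eta$.

Under the hypothesis of statement 2, the definition of $I$ gives $|u|\le C$. The same bound holds in statement 3, where $|w|\le1$. In both cases $e\le C$. By (13), if $F\le F_0$ on a part $[t-l,t]$ of a phase, then
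$$e(t)\le C\exp(-\kappa l/\eta)+\frac{\eta F_0}{\kappa}\big(1-\exp(-\kappa l/\eta)\big).\tag{15}$$
For $l=\delta$, $F_0=-\rho/4$, and small $\eta$, the right side is negative. Consequently,
$$\text{no phase contains an interval of length }\delta\text{ on which }F\le-\rho/4.\tag{16}$$

**Statement 2.** On $[t_0-8,t_0+1/\rho]$, we have $|I|\le\bar I+3$ and $|F|\le C$. By (15) with $l=\sqrt\eta$, we get $e\le C\eta$ on $[t_0-7,t_0+1/\rho]$, except during a time $\sqrt\eta$ after each jump. The functions $\sigma\circ V^\pm$ are continuous, $\sigma$ is bounded, and jumps are $1/C$ apart. Hence
$$\int_{t_0-7}^{t_0+1/\rho}|y-y_0-\Delta\nu|\,dt\longrightarrow0\quad\text{as }\eta\to0,\tag{17}$$
uniformly over the inputs, solutions, and times considered.

Up to a term that vanishes as $t\to\infty$,
$$x_3(t)-G(0)y_0=\int_0^tg(l)\,(y(t-l)-y_0)\,dl.$$
Combining this identity with (5), (11), and (17) gives, for small $\eta$ and large $t_0$,
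$$|F(t)-\xi(t)-\nu(t)I(t)|\le\rho/4\quad\text{on }J.$$
With $\theta=-\nu I(t_0)$, it follows that $|F-(\xi-\theta)|\le3\rho/4$. Now (14) gives (R1), and (16) gives (R2). The claim about the means follows from (12), (17), and $\kappa'\Delta/\alpha\to1$.

**Statement 3.** Here $|I|\ge\bar I$ on $[t_0-1,t_0+1/\rho]$. A phase with $\nu I<0$ has $F\le-10$, so it ends within time $\delta$ by (16). A phase with $\nu I>0$ does not end, by statement 1. Thus $\nu=\operatorname{sign}I$ on $J$. Since $\sigma$ is nondecreasing, $\nu(y-y_0)\ge\Delta$. For small $\eta$, (12) then gives
$$\frac d{dt}|I|\le\gamma\Big(|w|-\frac{\kappa'\Delta}{\alpha}\Big)\le\gamma(|w|-1+\rho).$$
∎

### D. Proof of Theorem 5

Rescaling time preserves the class of high-pass filters, so we use the normalization of Section V-B. Let $\epsilon'=\epsilon/\alpha$. Take $R$ and $\delta$ from Proposition 9, and the filter from Proposition 10.

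Let $\omega$ be $\rho$ plus a bound on the errors $o(1)$ in Proposition 9, so that $\omega\to0$ with $\rho$. Take $\rho$ small enough that $10\,\omega<\epsilon'$. For a given solution and a large $t_0$, put $I_k=I(t_0+k/\rho)$. Between two such sampling times, $I$ varies by at most $\rho/2$.

2\) Let $w\ge1+\epsilon'$. The case $w\le-1-\epsilon'$ is analogous. By statement 1 of Proposition 10, at most one jump occurs in a time interval on which $|I|\ge\bar I$. If there were infinitely many jumps, some $k$ would therefore satisfy $|I_k|\le\bar I+1$.

Whenever $|I_k|\le\bar I+2$, statement 2 of Proposition 10 gives
$$I_{k+1}-I_k\ge\frac\gamma\rho(\epsilon'-\rho)>0.$$
The sequence thus rises above $\bar I+2$ and never again falls below $\bar I+2-\rho/2$. From then on $I(t)>\bar I$, so at most one more jump occurs. This is a contradiction.

1\) Let $|w|\le1-\epsilon'$. If $|I_k|\ge5$, then
$$|I_{k+1}|\le|I_k|-\frac\gamma\rho(\epsilon'-\omega).$$
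For $|I_k|\ge\bar I+2$, this follows from statement 3 of Proposition 10. For $5\le|I_k|\le\bar I+2$, it follows from statement 2 of each proposition. Hence $|I(t)|\le6$ for all large $t$.

If the mode were eventually constant, statement 2 of Proposition 10 would make $I_k$ drift out of $[-6,6]$. So there are infinitely many jumps. Applying statement 1 of Proposition 9 to the interval that begins $7$ time units before a late jump, we see that every late phase lasts less than $4$. All late runs are therefore active, and
$$\Big|I_{k+1}-I_k-\frac\gamma\rho\big(w-\operatorname{sat}(I_k)\big)\Big|\le\frac{\gamma\omega}{\rho}.$$

If $|I_k-w|\ge2\omega$, then $|\operatorname{sat}(I_k)-w|\ge2\omega$. In that case $I_k$ moves toward $w$ by at least $\gamma\omega/\rho$ and at most $\rho/2$. It follows that
$$|I(t)-w|\le3\omega\quad\text{for all large }t.$$
In particular $|I|\le1-2\rho$, so statement 3 of Proposition 9 applies to all late runs. Each late phase lasts $\frac{1+\nu w}{2}T_i(w)+o(1)$. Its index is determined by its duration, so it does not depend on the run used.

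If $w<-5\omega$, then $I<-2\rho$. The index increases by one at each upward jump and is unchanged at each downward jump. The intervals between upward jumps are thus $T_i(w)+o(1)$, with $i$ running cyclically through $\mathbb Z_r$. If $w>5\omega$, the same holds with the two directions exchanged.

If $|w|\le5\omega$ or $r=1$, all the $T_i(w)$ agree up to $o(1)$. Any two consecutive phases then have this common total duration, up to $o(1)$.

All errors are uniform in the input and the solution. Taking $\rho$ small enough completes the proof. ∎

### E. Proof of Corollary 6

Let $f$ be symmetric, and enlarge $U$ to a compact interval centered at $u_0$. Set $T=1/(f+\epsilon/2)$ on $U$, and extend it by constants to $[a,b]$. Apply Theorem 5 with $r=1$ and a sufficiently small tolerance. For $u\in U$, every limit point of $\mathcal N(t)/t$ then lies within $\epsilon/2$ of $1/T(u)$, and hence within $\epsilon$ of $f(u)$.

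If $\sigma$ is odd, then $u_0=0$. For any filter, the map $(X,\nu)\mapsto(-X,-\nu)$ sends solutions with input $u$ to solutions with input $-u$. Upward and downward jumps alternate, so this map changes $\mathcal N(t)$ by at most one. An attainable $f$ therefore satisfies $|f(u)-f(-u)|\le2\epsilon$ for every $\epsilon>0$. ∎
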